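\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\def\qed{\hfill\rule{2mm}{2mm}}
\newcommand{\FW}{\mathrm{FWER}_{\mathcal F_1}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{On Stepwise Sign Decisions at Nearly Twice Holm's Level\\ under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of deciding the signs of $n$ parameters so that the probability of any wrong decision is at most $\alpha$. When $k$ signs remain undecided, Holm's procedure compares a one-sided $p$-value with $\alpha/(2k)$. Guo and Romano showed that $\alpha/(k+\alpha)$ can be used instead if the statistics are independent. We prove that the factor of two does not require independence: the critical values $\alpha/\min(n,k+6)$ are valid for multivariate normal and multivariate $t$ statistics with any unknown correlation matrix. For normal statistics and $\alpha\le 0.1$, so are the values $\alpha/\min(2k,k+6)$. We also show that the exact values of Guo and Romano fail at small levels whenever two normal statistics are correlated, and that for large $k$ the best constant under arbitrary normal correlation is the same as under independence. The main idea is to merge hypotheses into blocks which, by the Gaussian isoperimetric inequality, behave like single hypotheses.
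\end{abstract}

\section{Introduction}

This paper is concerned with simultaneous decisions about the signs of parameters $\theta_1,\ldots,\theta_n$, based on statistics $T_1,\ldots,T_n$. For each $i$ one may declare $\theta_i>0$, declare $\theta_i\le 0$, or leave the sign undecided. Equivalently, one tests the family $\mathcal F_1$ of $2n$ hypotheses
\begin{equation}\label{eq:family}
H_{i1}:\theta_i\le 0,\qquad H_{i2}:\theta_i>0,\qquad i=1,\ldots,n .
\end{equation}
The familywise error rate $\FW$ is the probability of at least one wrong declaration. Sign classification goes back to Bohrer (1979) and Bohrer and Schervish (1980). It is the appropriate formulation of two-sided testing if, with Tukey (1991) and Jones and Tukey (2000), one does not believe that effects are ever exactly zero.

There are two ways to improve on the two-sided Bonferroni procedure, which compares one-sided $p$-values with $\alpha/(2n)$. First, only $n$ of the hypotheses (\ref{eq:family}) are true, so the critical value may be doubled to $\alpha/n$ under any dependence (Bauer, Hackl, Hommel and Sonnemann, 1986). Second, one may step down as in Holm (1979), using $\alpha/(2k)$ when $k$ signs remain undecided. The usual justification of stepping down does not apply to sign errors, because a correct decision leaves the number of true hypotheses unchanged. Shaffer (1980) nevertheless proved directional error control for Holm's procedure under independence and conditions on the marginal laws. Finner (1999) extended her result to other procedures and to conditionally independent $t$ statistics; see also Westfall, Bretz and Tobias (2013). Without distributional assumptions, Bauer et al.\ (1986) found that very little can be gained by stepping down.

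Guo and Romano (2015) discovered that the two improvements can be combined. Their Procedure 3 steps down with the critical values $\alpha/(k+\alpha)$, and controls $\FW$ for independent statistics with monotone likelihood ratio. For dependent statistics they either split $\alpha$ among groups of independent statistics, or assumed positive dependence and gave up the factor of two. They left a fuller treatment of dependence open. Heller and Solari (2024) extended the theory to simultaneous bounds on the numbers of positive and non-positive parameters, again mainly under independence. Grandhi, Guo and Romano (2019) treated dependence for hypotheses tested in a fixed order. In the related problem of testing one-sided hypotheses, the number of relevant hypotheses has been reduced by conditioning, which can fail under negative correlation (Ellis, Pecanka and Goeman, 2020), or by spending part of $\alpha$ on a preliminary confidence region (Romano, Shaikh and Wolf, 2014).

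We show that, for normal and $t$ statistics, the two improvements can be combined with no assumption on the correlations. The entire cost is a delay of six steps. The one-sided critical values compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Procedure & Critical value & Setting of the cited result\\
\hline
Bauer et al.\ (1986) & $\alpha/n$ & any dependence\\
Shaffer (1980) & $\alpha/(2k)$ & independence\\
Guo and Romano (2015) & $\alpha/(k+\alpha)$ & independence\\
Theorem \ref{thm:main} & $\alpha/\min(n,k+6)$ & normal or $t$, any correlation\\
Theorem \ref{thm:holm} & $\alpha/\min(2k,k+6)$ & normal, any correlation, $\alpha\le0.1$\\
\hline
\end{tabular}
\end{center}

Section 2 gives the notation and the model. Section 3 contains the main result, Theorem \ref{thm:main}, and its variant, Theorem \ref{thm:holm}. Section 4 shows how little room is left. Theorem \ref{thm:nec} shows that some additive correction is necessary, and Theorem \ref{thm:sidak} finds the best multiplicative constant for large $k$. All proofs are in the Appendix.

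\section{Preliminaries}

\subsection{Assumptions}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. Throughout, $0<\alpha<1/2$.

\vskip 5pt
\textbf{A.1 } $T_i=(\theta_i+Z_i)/S$, where $Z\sim N(0,\Sigma)$ for an arbitrary, possibly singular, correlation matrix $\Sigma$. Either $S=1$, or $S>0$ is independent of $Z$ and $\nu S^2\sim\chi^2_\nu$ for a known $\nu\ge1$.

\vskip 5pt
\textbf{A.2 } Assumption A.1 holds with $S=1$.
\vskip 5pt

Assumption A.1 covers the $t$ statistics of any finite family of contrasts in a normal linear model, with $\theta_i$ the $i$th contrast divided by the standard deviation of its estimator. Examples are regression coefficients in any design, comparisons with a control, and all pairwise comparisons with unequal sample sizes. None of our procedures uses $\Sigma$.

\subsection{Notation}

For $c>0$ let
$$G_c(t)=E\,\Phi(t-cS),$$
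so that $\Pr\{T_i\ge c\}=G_c(\theta_i)$ and $\Pr\{T_i\le -c\}=G_c(-\theta_i)$. The function $G_c(t)$ increases in $t$ and decreases in $c$. Since $Z_1-cS$ has a log-concave density, $G_c$ is log-concave (Pr\'ekopa, 1973). Hence
\begin{equation}\label{eq:lc}
G_c(t)\,G_c(-t)\le G_c(0)^2 .
\end{equation}

We index critical values by the number of undecided signs. Given $1/2>q_1\ge\cdots\ge q_n>0$, define $0<c_1\le\cdots\le c_n$ by $G_{c_k}(0)=q_k$. The \emph{stepdown procedure with critical values} $q_k$ starts with $k=n$. When $k\ge1$ signs are undecided, it takes an undecided index $i$ with the largest $|T_i|$. If $|T_i|<c_k$, it stops. Otherwise it declares $\theta_i>0$ or $\theta_i\le0$ according as $T_i$ is positive or negative, and continues with $k-1$.

\subsection{Formulation}

Two reductions will be used. First, replace $(T_i,\theta_i)$ by $(-T_i,-\theta_i)$ whenever $\theta_i\le0$. This preserves A.1, A.2 and the set of decided indices. Thus we may assume that
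\begin{equation}\label{eq:norm}
\theta_i\ge0\ \text{ for all } i,\qquad \FW=\Pr\{T_i<0\text{ for some decided } i\}.
\end{equation}
Every pair $(\theta,\Sigma)$ with $\theta\ge0$ arises in this way. All lemmas are stated under (\ref{eq:norm}).

Second, if the $q_k$ do not depend on $n$, it suffices to prove error control for large $n$. Indeed, append further statistics and let their parameters tend to infinity. With probability tending to one they are decided first and correctly, after which the procedure runs as before.

The mixed directional error rate mdFWER counts, in addition to wrong signs, every declaration about a parameter that equals zero.

\section{Controlling $\FW$ under arbitrary correlation}

\subsection{Delayed stepdown procedure}

\begin{procedure}\label{proc:main}
The stepdown procedure with the critical values
$$q_k=\frac{\alpha}{\min(n,\,k+6)},\qquad k=1,\ldots,n.$$
\end{procedure}

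\begin{theorem}\label{thm:main}
Under assumption A.1, for every $n$, $\theta$ and $\Sigma$, Procedure \ref{proc:main} satisfies
\begin{enumerate}
\item[\emph{(i)}] $\FW\le\alpha$;
\item[\emph{(ii)}] $\mathrm{mdFWER}\le2\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Procedure \ref{proc:main} makes every decision made by the single-step procedure of Bauer et al.\ (1986), and for $n\ge8$ it can make more. If $n=100$ and 20 signs are undecided, it uses $\alpha/26$, where the single-step procedure uses $\alpha/100$ and Holm's procedure uses $\alpha/40$. The slightly smaller values $\alpha/(k+6)$ need no new software: append six ones to the list of two-sided $p$-values and run Holm's procedure at level $2\alpha$.
\end{remark}

\begin{remark}\rm
Part (ii) says what happens if exact zeros exist and all declarations about them count as errors. The factor of two cannot be gained for that criterion. For independent normal statistics and $\theta=0$, any stepdown procedure has $\mathrm{mdFWER}=1-(1-2q_n)^n$.
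\end{remark}

\subsection{Merging hypotheses}

The difficulty in Theorem \ref{thm:main} comes from parameters that are well away from zero. They are often decided, which lowers the threshold, and there may be so many of them that their small error probabilities add up. We deal with them by merging.

For a nonempty $J\subset\{1,\ldots,n\}$ and a threshold $c>0$, define the events
$$L_J=\Big\{\min_{i\in J}T_i\le -c\Big\},\qquad U_J=\Big\{\min_{i\in J}T_i\ge c\Big\}.$$
Let $L_\emptyset=\emptyset$ and $L=L_{\{1,\ldots,n\}}$. Thus $L_J$ says that some member of $J$ is significant in the wrong direction, and $U_J$ says that all members are significant in the right direction. Define the \emph{effective parameter} $\theta_J\in[-\infty,\infty)$ by
$$\Phi(\theta_J)=\Pr\{T_i>0\text{ for all } i\in J\}.$$
It does not depend on $c$, it does not increase when $J$ is enlarged, and $\theta_{\{i\}}=\theta_i$. The first lemma says that $J$ behaves no worse than a single statistic with parameter $\theta_J$.

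\begin{lemma}\label{lem:iso}
Under A.1, for every nonempty $J$ and every $c>0$,
$$\Pr(L_J)\le G_c(-\theta_J),\qquad \Pr(U_J)\le G_c(\theta_J),\qquad \Pr(L_J)\Pr(U_J)\le G_c(0)^2 .$$
\end{lemma}

This is a consequence of Gaussian isoperimetry. Gaussian concentration has been used in multiple testing before, for instance by Arlot, Blanchard and Roquain (2010) to calibrate resampled thresholds.

Next we construct partitions $\mathcal P_n,\ldots,\mathcal P_1$ of $\{1,\ldots,n\}$, in the manner of Huffman coding. Let $\mathcal P_n$ consist of the singletons. Obtain $\mathcal P_{m-1}$ from $\mathcal P_m$ by merging the two blocks with the largest effective parameters, breaking ties arbitrarily. For $m\ge2$, let $\tau_m$ be the second largest of the $m$ effective parameters in $\mathcal P_m$. These partitions are nonrandom. They depend on $\theta$ and $\Sigma$, and are used only in the proofs.

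\begin{lemma}\label{lem:merge}
Assume A.1 and let $2\le m<n$. Then $\tau_m\le\tau_{m+1}$. Every block $J\in\mathcal P_m$ with $|J|>1$ satisfies $\theta_i\ge\tau_{m+1}$ for all $i\in J$, and
$$\Pr(L_J)\le 2G_c(-\tau_{m+1})\quad\text{for every } c>0.$$
\end{lemma}

The last lemma bounds the error rate of a stepdown procedure in terms of just one of its thresholds.

\begin{lemma}\label{lem:count}
Assume A.1. Fix $k\in\{1,\ldots,n\}$, put $c=c_k$, and let
$$B=L\cup\big\{\#\{i:T_i<c\}<k\big\}.$$
\begin{enumerate}
\item[\emph{(a)}] Outside $B$, every decided index has $T_i\ge c$. In particular, $\FW\le\Pr(B)$.
\item[\emph{(b)}] Let $r\ge1$ be an integer, let $J_1,\ldots,J_{k+r}$ be disjoint nonempty sets of indices, and let $J_0$ contain the other indices. Then
$$\Pr(B)\le\Pr(L_{J_0})+\sum_{l=1}^{k+r}\Big\{a_l\Pr(L_{J_l})+\frac1r\Pr(U_{J_l})\Big\},$$
where $a_l=1-1/r$ if $|J_l|=1$, and $a_l=1$ otherwise.
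\end{enumerate}
\end{lemma}

To prove Theorem \ref{thm:main}, we merge until all blocks but one have a small value of $\Pr(U_J)$. If $m$ blocks are left, each turns out to contribute at most $\alpha/m$ to the bound in Lemma \ref{lem:count} with $r=5$ and $k=m-6$.

\subsection{A procedure that is never below Holm's}

For $k<6$, the value $\alpha/(k+6)$ is smaller than Holm's value $\alpha/(2k)$. For normal statistics and the usual levels, one may take the larger of the two at every step.

\begin{procedure}\label{proc:holm}
The stepdown procedure with the critical values
$$q_k=\frac{\alpha}{\min(2k,\,k+6)},\qquad k=1,\ldots,n.$$
\end{procedure}

\begin{theorem}\label{thm:holm}
Under assumption A.2 and for $\alpha\le0.1$, Procedure \ref{proc:holm} satisfies $\FW\le\alpha$ for every $n$, $\theta$ and $\Sigma$.
\end{theorem}

The proof combines merging with the following bound, which is effective when few parameters are close to zero.

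\begin{lemma}\label{lem:line}
Under A.2 and for $\alpha\le0.1$, Procedure \ref{proc:holm} satisfies
$$\FW\le\max_{\emptyset\ne A\subset\{1,\ldots,n\}}\ \sum_{i\in A}\frac{\Pb(c_{|A|}+\theta_i)}{\Pb(\theta_i)} .$$
\end{lemma}

Its proof conditions on the residuals from regression on one statistic, as in Fithian and Lei (2022). It then counts overlaps of segments normal to the faces of a polyhedral set, in the spirit of Nazarov (2003).

\section{Sharpness of the critical values}

\subsection{An additive correction is necessary}

\begin{theorem}\label{thm:nec}
Assume A.2.
\begin{enumerate}
\item[\emph{(i)}] If $n$ is even and a stepdown procedure has $\FW\le\alpha$ for all $\theta$ and $\Sigma$, then
$$2\sqrt{q_nq_{n-1}}\le1-(1-\alpha)^{2/n}.$$
\item[\emph{(ii)}] Fix any $\Sigma\ne I$. For all sufficiently small $\alpha$, the stepdown procedure with $q_k=\alpha/(k+\alpha)$ has $\FW>\alpha$ for some $\theta\in\mathbb R^n$.
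\end{enumerate}
\end{theorem}

Thus, in the normal model, the procedure of Guo and Romano is valid at all levels if and only if the statistics are independent. If $q_k=\alpha/\kappa_k$ with $\kappa_k$ free of $\alpha$, letting $\alpha\to0$ in (i) gives $\kappa_n\kappa_{n-1}\ge n^2$. Hence the constant 6 in Theorem \ref{thm:main} cannot be replaced by any number smaller than 1.

\begin{example}\rm
Let $n=2$, $\alpha=0.05$ and $q_k=\alpha/(k+\alpha)$. The configuration in the proof of (i) has $\FW\ge2\sqrt{q_1q_2}>0.068$.
\end{example}

\subsection{The best constant for large $k$}

\begin{theorem}\label{thm:sidak}
Assume A.2, fix $\alpha$ and $\beta>0$, and consider the stepdown procedure with $q_k=\beta/\max(k,k_0)$.
\begin{enumerate}
\item[\emph{(i)}] If $\beta<-\log(1-\alpha)$, there is $k_0=k_0(\alpha,\beta)$ such that $\FW\le\alpha$ for every $n$, $\theta$ and $\Sigma$.
\item[\emph{(ii)}] If $\beta>-\log(1-\alpha)$, there is no such $k_0$, even if only $\Sigma=I$ is considered.
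\end{enumerate}
\end{theorem}

Since $\alpha<-\log(1-\alpha)$, we may take $\beta=\alpha$. Therefore the critical values of Guo and Romano become valid under every correlation matrix once they are capped at $\alpha/k_0$. This changes fewer than $k_0$ final steps, however large $n$ is.

The proof uses a one-sided inequality of \v{S}id\'ak type that allows negative correlations. Let $\psi(e)=e+\phi(e)/\Phi(e)$. For a standard normal $N$ we have $\psi(e)=E(N+e\mid N>-e)$, and $\psi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

\begin{lemma}\label{lem:sidak}
If $Z_1,\ldots,Z_a$ are jointly normal with standard normal marginals, then for every real $e$,
$$\Pr\{Z_i>-\psi(e),\ i=1,\ldots,a\}\ge\Phi(e)^a .$$
\end{lemma}

The use of barycenters in inequalities of this kind is due to Szarek and Werner (1999). Closely related product inequalities appear in Nakamura and Tsuji (2025) and Mulgund (2026), and Jin, Ke and Wang (2026) study one-sided maxima under general correlation. We include a direct proof of the form needed here.

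\section{Concluding remarks}

For normal and $t$ statistics, one can both double the level and step down when deciding signs, whatever the correlations. Procedure \ref{proc:main} applies to every family of contrasts in a normal linear model. When the variances are known and nearly all signs are likely to be decided, Procedure \ref{proc:holm} is preferable.

Two questions remain. We have shown only that the smallest valid constant in place of 6 lies between 1 and 6; we conjecture that it is 1 at the usual levels. Also, A.1 requires a common variance estimate, so it does not cover correlated statistics that are studentized separately.

\section*{Appendix: Proofs}

\subsection*{A.1. Proof of Lemma \ref{lem:iso}}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that the open $t$-neighborhood of a Borel set $D$ has measure at least $\Phi(\Phi^{-1}(\gamma(D))+t)$.

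Write $Z_i=\langle v_i,\xi\rangle$ with $\xi\sim\gamma$ and unit vectors $v_i$. Then $Y=\min_{i\in J}(\theta_i+Z_i)$ is a 1-Lipschitz function of $\xi$, and $\Pr\{Y>0\}=\Phi(\theta_J)$. For $t>0$, the open $t$-neighborhood of $\{Y\ge t\}$ lies in $\{Y>0\}$, and that of $\{Y\le-t\}$ lies in $\{Y\le0\}$. Therefore
$$\Pr\{Y\ge t\}\le\Phi(\theta_J-t),\qquad \Pr\{Y\le-t\}\le\Phi(-\theta_J-t).$$
Put $t=cS$ and average over $S$ to get the first two inequalities. The third follows from (\ref{eq:lc}), or from $\Pr(U_J)=0$ if $\theta_J=-\infty$. \qed

\subsection*{A.2. Proof of Lemma \ref{lem:merge}}

In passing from $\mathcal P_{m+1}$ to $\mathcal P_m$, the new block and all untouched blocks have effective parameter at most $\tau_{m+1}$. So $\tau_m\le\tau_{m+1}$.

A block $J\in\mathcal P_m$ with $|J|>1$ was formed by merging the top two blocks $J',J''$ of some $\mathcal P_{m'}$ with $m'\ge m+1$. Both have effective parameter at least $\tau_{m'}\ge\tau_{m+1}$, and hence so does each of their members. Finally, $L_J=L_{J'}\cup L_{J''}$, and Lemma \ref{lem:iso} applies to each part. \qed

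\subsection*{A.3. Proof of Lemma \ref{lem:count}}

(a) Outside $B$, all statistics exceed $-c$ and at least $k$ of them are below $c$. So the $k$ smallest absolute values are below $c_k$, and the procedure stops with at least $k$ signs undecided. Every decided index then has $|T_i|\ge c_l\ge c$ for some $l>k$, and so $T_i\ge c$.

(b) Let $W$ be the number of the events $U_{J_1},\ldots,U_{J_{k+r}}$ that occur. If fewer than $k$ statistics are below $c$, then $W\ge r+1$. Also,
$$\Pr\{W\ge r+1\}\le\frac{E(W-1)_+}{r}=\frac{EW-\Pr\{W\ge1\}}{r}.$$
Let $K$ be the union of the singletons among $J_1,\ldots,J_{k+r}$. Since $\theta_i\ge0$ and $(Z,S)$ has the same law as $(-Z,S)$,
\begin{align*}
\Pr\{W\ge1\}&\ge\Pr\{Z_i\ge cS-\theta_i\text{ for some } i\in K\}\\
&\ge\Pr\{Z_i\ge cS+\theta_i\text{ for some } i\in K\}=\Pr(L_K).
\end{align*}
It follows that
$$\Pr(B)\le\Pr(L_{J_0})+\sum_{l\ge1:\,|J_l|>1}\Pr(L_{J_l})+\Big(1-\frac1r\Big)\Pr(L_K)+\frac{EW}{r}.$$
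The union bound for $\Pr(L_K)$ completes the proof. \qed

\subsection*{A.4. Proof of Theorem \ref{thm:main}}

If $n\le7$, all critical values equal $\alpha/n$, and both claims follow from the union bound. Let $n\ge8$. For $7\le m\le n$, define $d_m$ by $G_{d_m}(0)=\alpha/m$, so that $d_m=c_{m-6}$. Let $m$ be the largest integer in $\{8,\ldots,n\}$ such that
\begin{equation}\label{eq:stop}
G_{d_m}(\tau_m)\le\frac72\cdot\frac{\alpha}{m},
\end{equation}
and let $m=7$ if there is none. Put $c=d_m$ and $q=\alpha/m$. For $J\in\mathcal P_m$ write
$$x_J=\Pr(L_J)/q,\qquad y_J=\Pr(U_J)/q .$$
By Lemma \ref{lem:iso}, $x_Jy_J\le1$. For a singleton, $x_J\le1\le y_J$.

If $m=n$, all blocks are singletons. If $m<n$, then (\ref{eq:stop}) fails at $m+1$. Since $c\le d_{m+1}$ and $m\ge7$,
\begin{equation}\label{eq:fail}
G_c(\tau_{m+1})\ge G_{d_{m+1}}(\tau_{m+1})>\frac72\cdot\frac{m}{m+1}\,q>3q .
\end{equation}
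Then (\ref{eq:lc}) gives $G_c(-\tau_{m+1})<q/3$. By Lemma \ref{lem:merge},
\begin{equation}\label{eq:twothirds}
x_J\le2/3\quad\text{for every } J\in\mathcal P_m\text{ with } |J|>1.
\end{equation}
In particular, $x_J\le1$ for every block.

Suppose $m=7$. Then $c=c_1$ is the smallest threshold, so outside $L$ every decided index has $T_i\ge c$. Moreover $\Pr(L)\le7q=\alpha$.

Suppose $m\ge8$. Let $J_0$ be a block with the largest effective parameter. Each of the other $m-1$ blocks has $\theta_J\le\tau_m$, and hence $y_J\le7/2$ by Lemma \ref{lem:iso} and (\ref{eq:stop}). Apply Lemma \ref{lem:count} to these blocks with $k=m-6$ and $r=5$. In units of $q$, the contributions are as follows.
\begin{itemize}
\item The block $J_0$ contributes $x_{J_0}\le1$.
\item A singleton has $1\le y_J\le7/2$ and contributes
$$\frac{4x_J}5+\frac{y_J}5\le\frac4{5y_J}+\frac{y_J}5=1+\frac{(y_J-1)(y_J-4)}{5y_J}\le1 .$$
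\item A larger block contributes $x_J+y_J/5$. If $y_J\le3/2$, this is at most $2/3+3/10<1$ by (\ref{eq:twothirds}). If $3/2\le y_J\le7/2$, it is at most $1/y_J+y_J/5$. This convex function has the values $29/30$ and $69/70$ at the endpoints, so it is below 1.
\end{itemize}
Thus $\Pr(B)\le mq=\alpha$.

In both cases, outside an event of probability at most $\alpha$, every decided index has $T_i\ge c$. This proves (i).

For (ii), note that every index with $\theta_i=0$ is a singleton block of $\mathcal P_m$. This is clear if $m=n$. Otherwise it follows from Lemma \ref{lem:merge}, because (\ref{eq:fail}) implies $\tau_{m+1}>0$. So there are at most $m$ such indices, and the probability that one of them has $T_i\ge c$ is at most $mq=\alpha$. \qed

\subsection*{A.5. Proof of Lemma \ref{lem:line}}

We use two elementary facts. For $a\ge0$, the ratio $\Pb(t+a)/\Pb(t)$ is nonincreasing in $t$, by log-concavity. Also, since $\phi(s+t)=\phi(s)e^{-st-t^2/2}$,
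\begin{equation}\label{eq:tail}
\Pb(c+t)\le\Pb(c)\,e^{-ct-t^2/2}\qquad(c,t\ge0).
\end{equation}
Put $\rho_k(t)=\Pb(c_k+t)/\Pb(t)$, which is nonincreasing in both $k$ and $t$. Define $q_{n+1}$ and $c_{n+1}$ by the formula in Procedure \ref{proc:holm}.

\emph{Step 1: spacing of the thresholds.} Define $b_k>0$ by $\Phi(b_k)=1/2+\Pb(2c_k)$. This sequence is decreasing. We claim that
\begin{equation}\label{eq:gap}
c_{k+1}-c_k\ge2b_k .
\end{equation}
By log-concavity, $\Pb(2c_k)\le2q_k^2\le0.005$. Since $\Phi(t)-1/2\ge t/3$ on $[0,1]$, we get $b_k\le6q_k^2$. With $\kappa=\alpha/q_k\ge2$,
$$q_k-q_{k+1}\ge\frac{\alpha}{\kappa(\kappa+1)}\ge\frac{2q_k^2}{3\alpha}\ge6q_k^2 .$$
As $\phi\le0.4$, this gives $c_{k+1}-c_k\ge15q_k^2$, and (\ref{eq:gap}) follows.

\emph{Step 2: one statistic at a time.} Suppose a wrong decision is first made about index $i$, when $k$ signs are undecided. The $n-k$ statistics decided earlier are at least $c_{k+1}$. So $T$ lies in the closed set
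$$E_{ik}=\big\{z\in\mathbb R^n: z_i\le-c_k,\ \#\{j:z_j<c_{k+1}\}\le k\big\}.$$
Let $E_i=\bigcup_kE_{ik}$. Then $\FW\le\sum_i\Pr\{T\in E_i\}$.

Let $\sigma_i$ be the $i$th column of $\Sigma$. The vector $R_i=T-T_i\sigma_i$ is independent of $T_i$, and its $i$th coordinate is zero. Let $t_i$ be the largest $t$ with $R_i+t\sigma_i\in E_i$, and let $k_i$ be the smallest $k$ with $R_i+t_i\sigma_i\in E_{ik}$. These are measurable functions of $R_i$, and $t_i\le-c_{k_i}$. Define the event
$$C_i=\{t_i-c_{k_i}<T_i<t_i+c_{k_i}+b_{k_i}\}.$$
If the line misses $E_i$, then $T\notin E_i$; in that case we say that $C_i$ does not occur and set $k_i=n$.

Condition on a value of $R_i$ for which $t_i$ exists. Write $c=c_{k_i}$, $b=b_{k_i}$ and $v=\theta_i-t_i-c\ge\theta_i\ge0$. Then
$$\Pr\{T\in E_i\mid R_i\}\le\Pb(v+c),\qquad \Pr(C_i\mid R_i)=\Pb(v-b)-\Pb(v+2c).$$
By the definition of $b$ and (\ref{eq:tail}),
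$$\Pb(v-b)-\Pb(v)=\int_0^b\phi(v-s)\,ds\ge e^{-v^2/2}\,\Pb(2c)\ge\Pb(v+2c).$$
Hence $\Pr(C_i\mid R_i)\ge\Pb(v)$, and $\Pr\{T\in E_i\mid R_i\}\le\rho_{k_i}(\theta_i)\Pr(C_i\mid R_i)$. Let $A$ be the random set of indices $i$ for which $C_i$ occurs. Averaging and summing over $i$,
\begin{equation}\label{eq:load}
\FW\le E\sum_{i\in A}\rho_{k_i}(\theta_i).
\end{equation}

\emph{Step 3: overlaps.} Suppose $A$ is nonempty. Choose $i\in A$ with the smallest $k_i$, and call this value $k$. Every $j\in A$ has $T_j<b_{k_j}\le b_k$. On the other hand, at least $n-k$ coordinates of $R_i+t_i\sigma_i$ are at least $c_{k+1}$. The vector $T$ differs from that point by $(T_i-t_i)\sigma_i$, whose coordinates are smaller than $c_k+b_k$ in absolute value. By (\ref{eq:gap}), at least $n-k$ coordinates of $T$ exceed $b_k$. Therefore $|A|\le k\le k_j$ for all $j\in A$. So the sum in (\ref{eq:load}) is at most $\sum_{j\in A}\rho_{|A|}(\theta_j)$. \qed

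\subsection*{A.6. Proof of Theorem \ref{thm:holm}}

By Section 2.3 we may assume $n\ge12$. For $m\ge12$ we again have $d_m=c_{m-6}$. If (\ref{eq:stop}) holds for some $m\in\{12,\ldots,n\}$, take the largest such $m$; the argument of Section A.4 then applies unchanged. So assume that (\ref{eq:stop}) fails at $m=12$. Put $c=c_6$ and $q=\alpha/12$. By (\ref{eq:lc}),
\begin{equation}\label{eq:twelve}
G_c(-\tau_{12})<2q/7 .
\end{equation}
Define
$$x_i=\Pb(c+\theta_i)/q,\qquad \omega_i=x_i/\Pb(\theta_i)\le2 .$$

\emph{Case 1: $\sum_i(\omega_i-1)_+\le6$.} Let $|A|=k$. If $k\le6$, then $\rho_k(\theta_i)\le\rho_k(0)=\alpha/k$. If $k>6$, then $c_k\ge c$ gives $\rho_k(\theta_i)\le q_k\omega_i$, and $q_k\sum_{i\in A}\omega_i\le q_k(k+6)=\alpha$. Lemma \ref{lem:line} gives the result.

\emph{Case 2: $\sum_i(\omega_i-1)_+>6$.} Let $K=\{i:\omega_i>1\}$. Then $|K|=6+r$ for an integer $r\ge1$. Since $q\le1/120$, we have $c>2.39$. By (\ref{eq:tail}) and Jensen's inequality, with $N$ standard normal,
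$$x_i\le e^{-2.39\theta_i-\theta_i^2/2},\qquad 2\Pb(\theta_i)=e^{-\theta_i^2/2}E\,e^{-\theta_i|N|}\ge e^{-0.8\theta_i-\theta_i^2/2}.$$
So $\omega_i\le2e^{-1.59\theta_i}$, and $\theta_i<1/2$ for $i\in K$. In that range $0.8\theta_i+\theta_i^2/2\le0.4(2.39\theta_i+\theta_i^2/2)$, whence $2\Pb(\theta_i)\ge x_i^{0.4}$. Thus
$$1<\omega_i\le2x_i^{0.6}\le2-1.2(1-x_i)\qquad(i\in K).$$
Using $2^{5/3}<3.2$ and the assumption of this case, we obtain
\begin{equation}\label{eq:K}
1/x_i<3.2\quad(i\in K),\qquad \sum_{i\in K}(1-x_i)<r/1.2 .
\end{equation}

For $i\in K$ we have $x_i>2/7$, so $\theta_i<\tau_{12}$ by (\ref{eq:twelve}). By Lemma \ref{lem:merge}, $\{i\}$ is a block of $\mathcal P_{12}$, and it is not one of the top two. In particular $r\le4$. The top two blocks each have $\Pr(L_J)\le2q/7$. The remaining $4-r$ blocks outside $K$ each have $\Pr(L_J)\le4q/7$. For a singleton this holds because $x_i\le\Pb(\theta_i)\le1/2$, and for a larger block it follows from Lemma \ref{lem:merge} and (\ref{eq:twelve}). Hence the complement $J_0$ of $K$ satisfies
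$$\Pr(L_{J_0})\le\tfrac47(5-r)\,q .$$

Apply Lemma \ref{lem:count} with $k=6$ to the $6+r$ singletons in $K$. By Lemma \ref{lem:iso} and (\ref{eq:K}), index $i$ contributes, in units of $q$, at most
$$\Big(1-\frac1r\Big)x_i+\frac1{rx_i}=1+(1-x_i)\Big(\frac{1+1/x_i}{r}-1\Big)\le1+(1-x_i)\,\frac{4.2-r}{r}.$$
Summing and using (\ref{eq:K}) again,
$$\frac{\FW}{q}\le\frac47(5-r)+6+r+\frac{4.2-r}{1.2}=\frac{519-17r}{42}<12 .$$
Since $12q=\alpha$, the proof is complete. \qed

\subsection*{A.7. Proof of Theorem \ref{thm:nec}}

(i) Let $Z_1,Z_3,\ldots,Z_{n-1}$ be independent and $Z_{2j}=-Z_{2j-1}$. Let every $\theta_i$ equal $(c_n-c_{n-1})/2$, and put $\bar c=(c_n+c_{n-1})/2$. If $|Z_{2j}|\ge\bar c$, one statistic of pair $j$ is at least $c_n$ and the other is at most $-c_{n-1}$. The procedure then passes its first step and decides both, so it makes an error. Therefore
$$\FW\ge1-\{1-2\Pb(\bar c)\}^{n/2}.$$
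By log-concavity, $\Pb(\bar c)\ge\sqrt{q_nq_{n-1}}$, which proves (i).

(ii) Relabel so that $\rho=|\Sigma_{12}|>0$. Letting the other parameters tend to infinity reduces the problem to $n=2$. Choose the signs of $\theta_1,\theta_2$ so that the correlation is $-\rho$ after the reduction (\ref{eq:norm}). If $\rho=1$, the configuration in (i) gives
$$\FW\ge\frac{2\alpha}{\sqrt{(1+\alpha)(2+\alpha)}}>\alpha .$$
If $\rho<1$, let $\theta_1,\theta_2\to0$. In the limit, an error occurs on each of the disjoint open events $\{\min(Z_1,Z_2)<-c_2\}$ and $\{Z_1>c_2,\ -c_2<Z_2<-c_1\}$. Because the correlation is negative, the first has probability at least $2q_2-q_2^2\ge\alpha-\alpha^2$. By conditioning on $Z_2$, the second has probability at least
$$(q_1-q_2)\,\Pb\bigg(\frac{c_2-\rho c_1}{\sqrt{1-\rho^2}}\bigg)=\alpha^{2/(1+\rho)+o(1)}\qquad(\alpha\to0).$$
Here we used $q_1-q_2\sim\alpha/2$ and $c_1\sim c_2\sim\sqrt{2\log(1/\alpha)}$. This term exceeds $\alpha^2$ for all small $\alpha$. \qed

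\subsection*{A.8. Proof of Lemma \ref{lem:sidak}}

By continuity we may assume that the correlation matrix $\Sigma$ is nonsingular. We use induction on $a$, the case $a=0$ being trivial. Put $c=\psi(e)$ and $D=\{Z_i>-c\text{ for all } i\}$. Gaussian integration by parts gives
$$E(Z\,1_D)=\Sigma w,\qquad w_i=\phi(c)\Pr\{Z_l>-c\text{ for all } l\ne i\mid Z_i=-c\}>0 .$$
Since $w^{\top}\Sigma w>0$, some index $j$ has $E(Z_j\mid D)>0$.

Let $D'=\{Z_i>-c\text{ for all } i\ne j\}$. Given $D'$, the density of $Z_j$ is proportional to $h\phi$, where $h(t)=\Pr(D'\mid Z_j=t)$ is positive and log-concave (Pr\'ekopa, 1973). By the contraction theorem of Caffarelli (2000) in dimension one, any such law is the law of $g(N)$, with $N$ standard normal and $g$ increasing and 1-Lipschitz. Define $e'$ by $g(-e')=-c$, so that $\Pr(D\mid D')=\Phi(e')$. Then
$$0<E(Z_j\mid D)=E\{g(N)\mid N>-e'\}\le-c+E(N+e'\mid N>-e')=\psi(e')-\psi(e).$$
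So $e'>e$ and $\Pr(D)\ge\Phi(e)\Pr(D')$, which completes the induction. \qed

\subsection*{A.9. Proof of Theorem \ref{thm:sidak}}

(i) Choose an integer $r\ge1$ with $1-e^{-\beta}+5\beta/r<\alpha$. For $k\ge4$, define $e_k$ by $\Pb(\psi(e_k))=\beta/k$, and put $p_k=\Pb(e_k)>\beta/k$. Since $\psi(e)-e=o(1/e)$ as $e\to\infty$, we have $kp_k\to\beta$. Also $e^{-\beta}>1/2$. We can therefore choose $k_0\ge4$ so that, for all $k\ge k_0$,
\begin{equation}\label{eq:k0}
(1-p_k)^{k+r}\ge\frac12,\qquad 1-(1-p_k)^{k+r}+\frac{5\beta(k+r)}{rk}\le\alpha .
\end{equation}

By Section 2.3 we may assume $n\ge k_0+r$. Let $k$ be the largest integer with $k_0<k\le n-r$ and $G_{c_k}(\tau_{k+r})\le5q_k$, and let $k=k_0$ if there is none. Put $m=k+r$, $c=c_k$, $q=q_k=\beta/k$ and $p=p_k$. If $m<n$, then
$$G_c(\tau_{m+1})\ge G_{c_{k+1}}(\tau_{m+1})>5q_{k+1}\ge4q .$$
By (\ref{eq:lc}) and Lemma \ref{lem:merge}, every block of $\mathcal P_m$ with more than one element has $\Pr(L_J)\le q/2$.

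Let $a$ be the number of singleton blocks. Apply Lemma \ref{lem:sidak} to the singletons, recalling that $\theta_i\ge0$, and the union bound to the other blocks. This gives
$$\Pr(L)\le1-(1-p)^a+(m-a)\,q/2\le1-(1-p)^m .$$
The second inequality holds because, by (\ref{eq:k0}),
$$(1-p)^a-(1-p)^m=\sum_{j=a}^{m-1}p(1-p)^j\ge(m-a)\,q/2 .$$

If $k=k_0$, then $c$ is the smallest threshold, so $\FW\le\Pr(L)\le\alpha$. If $k>k_0$, there are $m-1$ blocks with $\Pr(U_J)\le5q$. When fewer than $k$ statistics are below $c$, at least $r$ of these events $U_J$ occur. By Markov's inequality, this has probability at most $5mq/r$. Lemma \ref{lem:count}(a) and (\ref{eq:k0}) now give $\FW\le\alpha$.

(ii) Take $\Sigma=I$ and $\theta=0$ in (\ref{eq:norm}). Every statistic with $T_i\le-c_n$ is decided wrongly. So, for $n\ge k_0$, $\FW\ge1-(1-\beta/n)^n\ge1-e^{-\beta}>\alpha$. \qed

\begin{thebibliography}{99}\small

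\bibitem{ABR} Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, II: Multiple tests. \emph{Ann. Statist.} 38, 83--99.

\bibitem{BHHS} Bauer, P., Hackl, P., Hommel, G. and Sonnemann, E. (1986). Multiple testing of pairs of one-sided hypotheses. \emph{Metrika} 33, 121--127.

\bibitem{Bo} Bohrer, R. (1979). Multiple three-decision rules for parametric signs. \emph{J. Amer. Statist. Assoc.} 74, 432--437.

\bibitem{BS} Bohrer, R. and Schervish, M. J. (1980). An optimal multiple decision rule for signs of parameters. \emph{Proc. Natl. Acad. Sci. USA} 77, 52--56.

\bibitem{Bor} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem{Ca} Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.

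\bibitem{EPG} Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.

\bibitem{Fi} Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27, 274--289.

\bibitem{FL} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

\bibitem{GGR} Grandhi, A., Guo, W. and Romano, J. P. (2019). Control of directional errors in fixed sequence multiple testing. \emph{Statist. Sinica} 29, 1047--1064.

\bibitem{GR} Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163, 21--33. arXiv:1602.02854.

\bibitem{HS} Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. R. Stat. Soc. Ser. B} 86, 650--670.

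\bibitem{Ho} Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6, 65--70.

\bibitem{JKW} Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

\bibitem{JT} Jones, L. V. and Tukey, J. W. (2000). A sensible formulation of the significance test. \emph{Psychol. Methods} 5, 411--414.

\bibitem{Mu} Mulgund, A. (2026). Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087.

\bibitem{NT} Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.

\bibitem{Na} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.

\bibitem{Pr} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

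\bibitem{RSW} Romano, J. P., Shaikh, A. M. and Wolf, M. (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82, 1979--2002.

\bibitem{Sh} Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8, 1342--1347.

\bibitem{ST} Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} 41, 14--24.

\bibitem{SW} Szarek, S. J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. \emph{J. Multivariate Anal.} 68, 193--211.

\bibitem{Tu} Tukey, J. W. (1991). The philosophy of multiple comparisons. \emph{Statist. Sci.} 6, 100--116.

\bibitem{WBT} Westfall, P. H., Bretz, F. and Tobias, R. D. (2013). Directional error rates of closed testing procedures. \emph{Stat. Biopharm. Res.} 5, 345--355.

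\end{thebibliography}

\end{document}
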